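\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\epsilon}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\norm}[1]{\|#1\|}

\title{A short analysis of mini-batch kernel $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the theorem of Jourdan and Schwartzman on truncated
mini-batch kernel $k$-means: with batch size $b$, an iteration costs
$\widetilde O(kb^2)$ time, the algorithm stops after $O(\gamma^2/\eps)$
iterations with high probability, and $k$-means++ seeding yields an
$O(\log k)$ approximation in expectation. Here $\gamma$ is the largest norm
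of a data point in feature space and $\eps$ is the stopping threshold. The
proof rests on one deterministic fact: deleting $m$ points from a batch
changes each updated center by $O(\gamma\sqrt{m/b})$. This gives a single
moment inequality, from which we derive both termination and approximation.
We need no Hoeffding bound, no vector-valued martingale inequality and no
union bound. The argument also shows that $b=\Theta(\gamma^4\eps^{-2}\log n)$
suffices for $n$ data points, which saves a logarithmic factor over the
original statement.
\end{abstract}

\section{Introduction}
Mini-batch $k$-means \citep{Sculley} clusters a large dataset while reading
only a small random sample in each iteration. \citet{JS} extended the method
to kernel $k$-means and bounded its running time, its number of iterations
and the cost of its output. We give a simpler proof of these three
guarantees.

\paragraph{Problem statement}
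The input consists of a dataset $X$ of $n$ points, an integer $k$, and a
kernel $K(x,y)=\langle\phi(x),\phi(y)\rangle$, where $\phi$ maps $X$ into a
Hilbert space $\mathcal H$. The cost of centers
$\C=(\C^1,\dots,\C^k)\in\mathcal H^k$ is
\[
 f_X(\C)=\frac1n\sum_{x\in X}\min_{j}\norm{\phi(x)-\C^j}^2 .
\]
We write $\OPT$ for the least possible cost and let
$\gamma=\max_{x\in X}\norm{\phi(x)}>0$.

\paragraph{Mini-batch kernel $k$-means}
An iteration samples $b$ points and assigns each to its nearest center. A
center that receives $b'$ points moves a fraction $\sqrt{b'/b}$ of the way to
their mean. It is then \emph{truncated}, so that it involves only about the
last $\tau$ points it has received. The algorithm stops once an iteration
lowers the cost of its own batch by less than $\eps$.
Section~\ref{sec:alg} gives the details.

The difficulty is that the same batch is used to compute the update and to
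test it. The measured progress could therefore be mere overfitting, and could
go on forever. We rule this out by showing that the update hardly depends on
any few points of the batch.

\begin{theorem}\label{thm:main}
Let $\eps>0$, and let $b,\tau,m$ be positive integers. Algorithm~1 has the
following properties.
\begin{enumerate}
\item[(1)] An iteration can be implemented in $O(kb(b+\tau))$ time.
\end{enumerate}
If moreover $\tau\ge b\ln(16\gamma^2/\eps)$ and
$b\ge 2^{18}m\gamma^4/\eps^2$, then:
\begin{enumerate}
\item[(2)] With probability at least $1-e^{-m}$, it stops within
$\lceil 80\gamma^2/\eps\rceil$ iterations.
\item[(3)] The expected cost of its output is at most $5$ times the cost of
the initial centers. With $k$-means++ initialization it is at most
$40(\ln k+2)\,\OPT$.
\end{enumerate}
\end{theorem}

\paragraph{Recovering the original statement}
\citet[Theorem~1 and Lemma~3]{JS} work with
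\[
 b=\Omega\bigl(\max\{\gamma^4,\gamma^2\}\,\eps^{-2}\log^2(\gamma n/\eps)\bigr),
 \qquad \tau=\lceil bL^2\rceil,\qquad L=\ln(28\gamma/\eps),
\]
and with $\eps\le4\gamma^2$, since otherwise the first iteration is the last.
Suppose that $\eps\le18$. This is automatic when $\gamma\le2$, and so for all
normalized kernels. Then
\[
 L^2\ge 2L-1=\ln\frac{784\gamma^2}{e\,\eps^2}\ge\ln\frac{16\gamma^2}{\eps},
 \qquad\qquad
 \frac\gamma\eps\ge\frac1{2\sqrt\eps}>\frac19 .
\]
Their $\tau$ and $b$ thus satisfy our hypotheses with $m=\lceil\ln n\rceil$.
Theorem~\ref{thm:main} gives their three claims: time
$O(kb^2\log^2(\gamma/\eps))$ per iteration, $O(\gamma^2/\eps)$ iterations with
probability at least $1-1/n$, and expected approximation ratio
$O(\log k)$.\footnote{Logarithms in asymptotic notation are read as being at
least $1$. In both papers the approximation guarantee is proved under the same
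batch size as the termination guarantee.}

Theorem~\ref{thm:main} applies equally when $\eps>18$, provided $\tau$ and $b$
are chosen as it prescribes. The original parameters are not invariant under
rescaling the kernel, and they cannot be kept for all large $\eps$.
Appendix~\ref{app:tau} shows that with $\tau=\lceil bL^2\rceil$ and
$\eps=\gamma/2\to\infty$ the approximation guarantee is false.

\section{Related work}
The square-root learning rate is due to \citet{Schwartzman}, who analyzed it
in $[0,1]^d$. So are the plan of turning progress on the batch into progress
on the dataset, and the intuition that this rate makes the process stable.
\citet{JS} follow that plan in Hilbert space, and theirs is the only earlier
proof of the theorem that we know of. They compare each update with an
auxiliary update towards the cluster means of the whole dataset. They bound
the distance between the two by a martingale inequality of \citet{Naor}, bound
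the batch costs by Hoeffding's inequality, and take union bounds over centers
and iterations. Finally they pass from the untruncated algorithm to the
truncated one.

Two steps on that route need additional justification. The auxiliary centers
are treated as independent of the batch, although their learning rates depend
on it. Also, the truncated and untruncated executions may assign points
differently. Neither issue arises here, as we use no such auxiliary centers
and follow a single execution. We keep two elementary estimates from that
work and prove them again: the Lipschitz bound \eqref{eq:lip}, and the decay
of old weights, which Lemma~\ref{lem:trunc} sharpens.

That stability limits overfitting is a classical principle
\citep{DevroyeWagner,BousquetElisseeff}, and strong general tail bounds are
known \citep{FeldmanVondrak,BKZ}. We do not need those bounds. The idea of
comparing the $m$-th moment of a data-dependent sample average with the $m$-th
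power of the true average comes from \citet{Dwork}, who use it for
differentially private algorithms. Lemma~\ref{lem:moment} carries it out for
stability under deletions. The last step of our termination proof is a
standard drift argument, in the style of \citet{Hajek}.

\section{Preliminaries}
Datasets and batches are tuples, so points are counted with multiplicity. We
identify $x$ with $\phi(x)$. Let $f_x(\C)=\min_j\norm{x-\C^j}^2$. For a
nonempty tuple $A$, let $f_A(\C)$ be the average of $f_x(\C)$ over $x\in A$,
and let $cm(A)$ be the mean of $A$. Ties between nearest centers go to the
smallest index.

\paragraph{Scaling}
Dividing all vectors by $2\gamma$ and $\eps$ by $4\gamma^2$ changes neither
the execution nor Theorem~\ref{thm:main}. \emph{Until the end of
Section~\ref{sec:term} we therefore assume $\gamma=1/2$.} The hypotheses of
claims (2) and (3) become
\begin{equation}\label{eq:hyp}
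 e^{-\tau/b}\le\eps/4,\qquad \delta:=\sqrt{m/b}\le\eps/128 .
\end{equation}
Every center below has norm at most $1/2$, and so lies within distance $1$ of
every data point. Since $|u^2-v^2|\le2|u-v|$ for $u,v\in[0,1]$, any two tuples
$\C,\D$ of such centers and any $x\in X$ satisfy
\begin{equation}\label{eq:lip}
 0\le f_x(\C)\le1,\qquad |f_x(\C)-f_x(\D)|\le2\max_j\norm{\C^j-\D^j}.
\end{equation}

\paragraph{$k$-means++}
This procedure picks the first center uniformly from $X$. It picks each later
center from $X$ with probability proportional to the squared distance to the
nearest center already chosen. Its guarantee is the only outside result we
use.

\begin{theorem}[{\citealp[Theorem~3.1]{AV}}]\label{thm:av}
For a finite dataset $X$ in Euclidean space, the $k$ centers $\C$ chosen by
$k$-means++ satisfy $\E f_X(\C)\le8(\ln k+2)\,\OPT$.
\end{theorem}

This applies in $\mathcal H$, because the span of $X$ has finite dimension and
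projecting centers onto it cannot raise their cost.

\section{The algorithm}\label{sec:alg}
Given centers $\C$ and a tuple $A$ of at most $b$ data points, let $A^j$
consist of the points of $A$ whose nearest center is $\C^j$. With
$\alpha=\sqrt{|A^j|/b}$, the updated center is
\begin{equation}\label{eq:update}
 U^j(\C,A)=(1-\alpha)\,\C^j+\alpha\,cm(A^j)
 =\C^j+\frac1{\sqrt{b\,|A^j|}}\sum_{y\in A^j}(y-\C^j).
\end{equation}
If $A^j$ is empty, we set $U^j(\C,A)=\C^j$. We write $U(\C,A)$ for the tuple
of all $k$ updated centers.

Algorithm~1 applies this update and then truncates. It is Algorithm~2 of
\citet{JS}, written in terms of weighted lists.\footnote{Their pseudo-code has
misprints in the sign of the stopping test and in the range of the product
that defines the weights. We follow the stopping rule and the unrolled
recursion given in their text and used in their proofs.}

\begin{center}
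\fbox{\begin{minipage}{0.94\linewidth}
\textbf{Algorithm 1:} Truncated mini-batch kernel $k$-means

\smallskip
\textbf{Input:} $X,b,\tau,\eps$, and initial centers $\C_1$ in the convex hull
of $X$.

List $j$ starts with the single entry $\C_1^j$, with weight $1$ and time stamp
$1$. For $i=1,2,\dots$:
\begin{enumerate}
\item Draw a batch $B_i$ of $b$ independent uniform points of $X$. Split it
into $B_i^1,\dots,B_i^k$ by nearest center in $\C_i$. Let $b_i^j=|B_i^j|$ and
$\alpha_i^j=(b_i^j/b)^{1/2}$.
\item For each $j$, multiply all weights in list $j$ by $1-\alpha_i^j$. Then
append each point of $B_i^j$, with weight $\alpha_i^j/b_i^j$ and stamp $i$.
\item For each $j$, find the largest $q\in\{1,\dots,i\}$ with
$b_q^j+\dots+b_i^j\ge\tau$. If there is one, delete from list $j$ all entries
with stamp less than $q$. Let $\C_{i+1}^j$ be the weighted sum of list $j$.
\item If $f_{B_i}(\C_i)-f_{B_i}(\C_{i+1})<\eps$, return $\C_{i+1}$.
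\end{enumerate}
\end{minipage}}
\end{center}

The weights in a list are nonnegative and sum to at most $1$, so all centers
have norm at most $1/2$. After step~2 the lists represent the centers
\[
 U_i:=U(\C_i,B_i).
\]
The first iteration deletes nothing, so $\C_2=U_1$.

\subsection{Truncating the centers}
Step~3 has little effect on the cost.

\begin{lemma}\label{lem:trunc}
If $e^{-\tau/b}\le\eps/4$, then $|f_x(\C_{i+1})-f_x(U_i)|\le\eps/4$ for all
$i$ and all $x\in X$.
\end{lemma}
\begin{proof}
Suppose that iteration $i$ deletes entries from list $j$. They were all
present at the start of iteration $q$, with total weight at most $1$. As
$\alpha_\ell^j\ge(\alpha_\ell^j)^2=b_\ell^j/b$, their total weight is now at
most
\[
 \prod_{\ell=q}^i(1-\alpha_\ell^j)
 \le\exp\Bigl(-\sum_{\ell=q}^i b_\ell^j/b\Bigr)\le e^{-\tau/b}\le\eps/4 .
\]
Hence $\norm{\C_{i+1}^j-U_i^j}\le\eps/8$ for every $j$, and \eqref{eq:lip}
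applies.
\end{proof}

\paragraph{Implementation and runtime}
We count an inner product between two list entries or data points as one
operation.\footnote{It is one kernel evaluation when the initial centers are
data points, as with $k$-means++. For other initial centers, the inner
products involving them are tabulated during initialization.}
By the maximality of $q$, a list has at most $\tau+b$ entries after step~3.
Step~2 adds at most $b$ entries and a deletion leaves at least $\tau$, so at
most $2b$ are deleted at a time. Thus
$\C_{i+1}^j=(1-\alpha_i^j)\C_i^j+u$, where $u$ is a linear combination of at
most $3b$ entries. We store the squared norm of each center and update it by
\[
 \norm{\C_{i+1}^j}^2=(1-\alpha_i^j)^2\norm{\C_i^j}^2
 +2(1-\alpha_i^j)\langle\C_i^j,u\rangle+\norm u^2
\]
in $O(b(b+\tau))$ time. Given these norms, each of the $O(kb)$ distances in
steps~1 and~4 takes $O(b+\tau)$ time. This proves claim (1) of
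Theorem~\ref{thm:main}.

\section{Termination guarantee}\label{sec:term}
We now assume \eqref{eq:hyp} and prove claims (2) and (3).

\paragraph{Section preliminaries}
Fix the initial centers, and let $T$ be the iteration in which the algorithm
returns. If $\eps>1$ then $T=1$, so claim (2) is immediate. Claim (3) then
follows from \eqref{eq:first} below, whose proof makes no assumption on
$\eps$. So let $\eps\le1$.

To have all variables defined, let the loop keep running after iteration $T$.
Write $\E_i$ for expectation conditioned on $B_1,\dots,B_{i-1}$. These batches
determine $\C_i$ and the event $T\ge i$. Define
\[
 V_i=2+f_X(\C_i)\in[2,3],\qquad
 W_i=2+f_X(U_i)+\bigl(f_{B_i}(\C_i)-f_{B_i}(U_i)\bigr).
\]

\paragraph{Proof outline}
Apart from the constant $2$, the quantity $W_i$ is the cost after the update
plus the progress reported by the batch. If that report were exact, we would
have $W_i=V_i$. We show that this is nearly so for the $m$-th moment. Each
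term in the expansion of $W_i^m$ tests the update on at most $m$ points.
Deleting them from the batch barely changes the update, and makes it
independent of them. The constant $2$ serves to turn additive errors into
multiplicative ones.

\begin{lemma}\label{lem:stable}
Let $\C$ be centers of norm at most $1/2$, and let $A$ be obtained from a
batch $B$ by deleting at most $m$ points. Then
$\norm{U^j(\C,B)-U^j(\C,A)}\le2\delta$ for every $j$.
\end{lemma}
\begin{proof}
Let $|A^j|=a$ and $|B^j|=a+d$, where we may assume $1\le d\le m$. Each vector
$y-\C^j$ in \eqref{eq:update} has norm at most $1$. Treating the $d$ deleted
points and the $a$ remaining points separately gives
\[
 \sqrt b\,\norm{U^j(\C,B)-U^j(\C,A)}
 \le\frac d{\sqrt{a+d}}+\Bigl(\sqrt a-\frac a{\sqrt{a+d}}\Bigr)
 \le\frac{2d}{\sqrt{a+d}}\le2\sqrt m ,
\]
where the middle step uses $\sqrt a\le\sqrt{a+d}$.
\end{proof}

\begin{lemma}\label{lem:moment}
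For every $i$, we have $W_i\ge1$ and $\E_i[W_i^m]\le(e^{\eps/14}V_i)^m$.
\end{lemma}
\begin{proof}
Condition on the earlier batches, drop the index $i$, and write
$B=(y_1,\dots,y_b)$. For a tuple $A$ of at most $b$ data points, let
\[
 h_A(x)=2+f_X(U(\C,A))+f_x(\C)-f_x(U(\C,A))\in[1,4].
\]
For every $A$, the average of $h_A$ over $X$ is exactly $V$. Also
$W=\frac1b\sum_{r=1}^b h_B(y_r)\ge1$.

Draw indices $r_1,\dots,r_m$ uniformly from $\{1,\dots,b\}$, independently of
each other and of $B$. Let $A$ be $B$ with these positions deleted.
Lemma~\ref{lem:stable} and \eqref{eq:lip} give
$h_B\le h_A+8\delta\le(1+8\delta)h_A$ on $X$. Therefore
\[
 \E[W^m]=\E\prod_{s=1}^m h_B(y_{r_s})
 \le(1+8\delta)^m\;\E\prod_{s=1}^m h_A(y_{r_s}).
\]
Let $R$ be the number of $s$ for which $r_s$ repeats an earlier index, and
bound these $R$ factors by $4\le2V$. Given the indices and $A$, the other
$m-R$ factors are independent, each with mean $V$. The last expectation is
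thus at most $V^m\,\E[2^R]$. Whatever the earlier indices are, $r_s$ repeats
one of them with probability at most $m/b=\delta^2\le\delta$, so
$\E[2^R]\le(1+\delta)^m$. We conclude that $\E[W^m]\le(e^{9\delta}V)^m$, and
$9\delta\le\eps/14$ by \eqref{eq:hyp}.
\end{proof}

\paragraph{Putting everything together}
If $T>i$, then $f_{B_i}(\C_i)-f_{B_i}(\C_{i+1})\ge\eps$. By
Lemma~\ref{lem:trunc}, replacing both occurrences of $U_i$ in $W_i$ by
$\C_{i+1}$ changes $W_i$ by at most $\eps/2$. As $V_{i+1}\le3$ and $\eps\le1$,
\begin{equation}\label{eq:continue}
 T>i\quad\Longrightarrow\quad
 W_i\ge V_{i+1}+\eps/2\ge(1+\eps/6)V_{i+1}\ge e^{\eps/7}V_{i+1}.
\end{equation}
Combining this with Lemma~\ref{lem:moment},
\[
 \E[V_{i+1}^m\one_{T>i}]
 \le e^{-m\eps/7}\,\E[W_i^m\one_{T>i-1}]
 \le e^{-m\eps/14}\,\E[V_i^m\one_{T>i-1}].
\]
We apply this for $i=1,\dots,t$ and use $V_1\le3$ and $V_{t+1}\ge2$ to get
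\begin{equation}\label{eq:tail}
 \Pr[T>t]\le\bigl(\tfrac32\,e^{-t\eps/14}\bigr)^m .
\end{equation}
For $t\ge20/\eps=80\gamma^2/\eps$ this is at most $e^{-m}$, which proves
claim (2).

\paragraph{Approximation ratio}
Claim (3) follows from Theorem~\ref{thm:av} and the next lemma. The iterations
after the first may add about $\eps$ to the cost, which could be far more than
$\OPT$. However, they take place with probability at most $f_X(\C_1)/\eps$.

\begin{lemma}\label{lem:approx}
$\E f_X(\C_{T+1})\le5f_X(\C_1)$.
\end{lemma}
\begin{proof}
Since $\C_2=U_1$, equation \eqref{eq:update} and the Cauchy--Schwarz
inequality give
\[
 \norm{\C_2^j-\C_1^j}^2\le\frac1b\sum_{y\in B_1^j}\norm{y-\C_1^j}^2
 \le f_{B_1}(\C_1).
\]
Hence $f_x(\C_2)\le2f_x(\C_1)+2f_{B_1}(\C_1)$ for every $x\in X$. As
$\E f_{B_1}(\C_1)=f_X(\C_1)$, we obtain
\begin{equation}\label{eq:first}
 \E f_X(\C_2)\le4f_X(\C_1).
\end{equation}

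Next consider any iteration $i$. Moving a center towards $cm(B_i^j)$ cannot
increase the convex function $c\mapsto\sum_{y\in B_i^j}\norm{y-c}^2$, which is
minimized there. So $f_{B_i}(U_i)\le f_{B_i}(\C_i)$, and
Lemma~\ref{lem:trunc} gives $V_{i+1}\le W_i+\eps/4$. Using this when $T=i$ and
\eqref{eq:continue} when $T>i$, we have
\[
 V_{i+1}\le W_i-\eps/2+\eps\one_{T=i}\qquad\text{whenever }T\ge i.
\]
Lemma~\ref{lem:moment} and Jensen's inequality give
$\E_i[W_i]\le e^{\eps/14}V_i\le V_i+\eps/2$. Thus
\[
 \E[(V_{i+1}-V_i)\one_{T\ge i}]\le\eps\Pr[T=i].
\]
We sum over $i\ge2$, which is allowed because $|V_{i+1}-V_i|\le1$ and
$\E[T]<\infty$ by \eqref{eq:tail}. By Markov's inequality,
\[
 \E f_X(\C_{T+1})-\E f_X(\C_2)\le\eps\Pr[T\ge2]
 \le\eps\Pr[f_{B_1}(\C_1)\ge\eps]\le f_X(\C_1).
\]
Adding \eqref{eq:first} finishes the proof.
\end{proof}

\appendix
\section{The truncation parameter for large thresholds}\label{app:tau}
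This appendix is not used in the proof of Theorem~\ref{thm:main}. It shows
that with $\tau=\lceil b\ln^2(28\gamma/\eps)\rceil$ and unrestricted $\eps$,
the expected approximation ratio is unbounded, even for $k=2$ and arbitrarily
large batches.

Take $\gamma$ large and set
\[
 \eps=\gamma/2,\qquad \rho=1-1/\sqrt2,\qquad
 s=\rho^{-33}\sqrt\eps=\Theta(\sqrt\gamma).
\]
Let $X$ consist of the four real numbers $\pm\gamma$ and $\pm(\gamma-2s)$,
with the linear kernel. The centers $\pm(\gamma-s)$ show that
$\OPT\le s^2=O(\gamma)$. With probability at least $1/2$, $k$-means++ picks
one center of each sign. Condition on this event, fix $\gamma$, and let
$b\to\infty$. All limits below are in probability.

Up to the first deletion, each center stays between the two points of its
sign and receives exactly the batch points of that sign. By the law of large
numbers, each of the four points has limiting frequency $1/4$ in each of the
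first $34$ batches. So the learning rates tend to $1-\rho$, the batch means
tend to $\pm(\gamma-s)$, and the batch costs have the same limits as the costs
on $X$. Since $\tau/b\to\ln^2 56\in(32/2,\,33/2)$, with probability tending to
$1$ the first deletion occurs in iteration $34$ and removes exactly the
entries with stamp $1$.

It follows that $f_X(\C_i)\to s^2(1+\rho^{2i-2})$ for $i\le34$. The limiting
progress in each of the first $33$ iterations is at least
$s^2\rho^{64}(1-\rho^2)=(\rho^{-2}-1)\eps>\eps$, so the algorithm reaches
iteration $34$ with probability tending to $1$. That iteration deletes weight
tending to $\rho^{33}$ from each list. Hence the centers $\C_{35}$ tend to
$\pm(1-\rho^{33})(\gamma-s)$, whose cost is
\[
 s^2+\rho^{66}(\gamma-s)^2=\Omega(\gamma^2).
\]
For large $\gamma$ this exceeds the previous cost, so the algorithm stops and
returns $\C_{35}$. For all sufficiently large $b$, the expected approximation
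ratio is therefore $\Omega(\gamma)$.

\end{document}
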